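# Measurements, memory and communication in compressive estimation of the sample covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device observes a stream of vectors in $\mathbb R^p$ through a few independent random projections of each. It takes $N$ measurements in total, holds $S$ bits, and sends $T$ bits to a center that estimates the sample covariance matrix. The vectors are arbitrary points of the unit ball, in arbitrary order. We determine the optimal spectral norm error as a function of all three resources, up to logarithmic factors. Accuracy $\varepsilon\ge 1/p$ is attainable exactly when $N\gtrsim p/\varepsilon^2$ and either $T\gtrsim p/\varepsilon^2$, or
$$T\gtrsim p/\varepsilon,\qquad ST\gtrsim p^2/\varepsilon^2,\qquad SN\gtrsim p^2/\varepsilon^3 .$$
In particular, one pass and $\tilde O(p/\varepsilon)$ bits suffice at the minimal number of measurements. This much memory is needed even for uncompressed data. The estimator runs in polynomial time and applies to both Gaussian and sparse Rademacher projections.

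## 1 Introduction

A main reason to learn from compressive measurements is that the acquisition device is small. It can measure, store and transmit only a little. Pourkamali-Anaraki [1] studied covariance estimation for such devices. He showed that independent random projections of the samples give an unbiased estimate of the sample covariance matrix of any fixed data set, for a wide class of entry distributions. Azizyan, Krishnamurthy and Singh [2] proved error bounds for uniformly random orthogonal projections.

These results control the number of measurements. However, both estimators are sums of $p\times p$ matrices. The device must either maintain $p^2$ numbers, or store or forward every measurement. This leaves open how much memory and communication the task needs, and whether a surplus of one resource can make up for a shortage of another.

This paper answers both questions. With a bounded number of measurements per sample and $p\le S\le cp^2$, the minimax error is, up to logarithmic factors,
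$$
\underbrace{\sqrt{\frac pN}}_{\varphi_1}
+\underbrace{\frac{p}{\sqrt{T\min(S,T)}}}_{\varphi_2}
+\underbrace{\min\left\{\sqrt{\frac pT},\ \Big(\frac{p^2}{NS}\Big)^{1/3},\ \Big(\frac{p^3}{NS}\Big)^{1/2}\right\}}_{\varphi_3}. \tag{1}
$$
The first term is the price of compression. The second is a tradeoff between memory and communication that holds even without compression. The third appears only when all three constraints act together.

Our contributions are: (i) a one-pass filter that removes most of the measurement noise from covariance–vector products, with no stationarity, eigengap or rank assumption; (ii) a scheme built on this filter that attains (1); and (iii) matching lower bounds for all schemes, including those with unlimited computation and free feedback.

Section 2 gives the model and reviews earlier work. Section 3 describes the estimator, and Section 4 states and proves the guarantees.

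## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The diagonal part of $M$ is $\operatorname{diag}(M)$.

Constants $c,C>0$ depend only on the distribution of the projection entries and may change from line to line. Put $L=\lceil20\log N\rceil$. The notation $a\lesssim b$ means $a\le CL^Cb$. "With high probability" means with probability $1-O(N^{-5})$. For a random matrix or vector, $[Z]=(\mathbb E\|Z\|_F^L)^{1/L}$. By Markov's inequality, $\|Z\|_F\le e[Z]$ except with probability $N^{-20}$.

### 2.2 Problem formulation

Fix $x_1,\dots,x_n\in\mathbb R^p$ with $\|x_i\|\le1$. The target is
$$C_n=\frac1n\sum_{i=1}^nx_ix_i^T .$$
Sample $i$ is observed as $R_i^Tx_i$, where $R_i\in\mathbb R^{p\times m}$, so there are $N=mn$ measurements. All entries of all $R_i$ are i.i.d. and subgaussian, with mean zero, variance one, and kurtosis $\kappa=\mathbb Er^4-3>-2$. After rescaling, this includes the sparse Rademacher matrices of [1] for any fixed sparsity parameter $s>1$.

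A *scheme with memory $S$ and communication $T$* operates as follows. Between samples, the device holds a state of $S$ bits. On receiving $(R_i,R_i^Tx_i)$, it updates the state and appends a possibly empty bit string to its output. The update may depend on $i$ and on a shared random string. The total output has at most $T$ bits on every input. The center computes $\widehat C$ from the output, the random string and the matrices $R_i$. The minimax error is
$$\mathcal E=\inf_{\text{schemes}}\ \sup_{x_1,\dots,x_n}\mathbb E\|\widehat C-C_n\| .$$

Our lower bounds also allow the device to reread all its earlier output and all the matrices $R_j$. They therefore cover free feedback from the center.

### 2.3 Relation to prior work

The measurement model and the kurtosis correction come from [1]. For data in the unit ball, the bound of [2] is $\tilde O(\sqrt{p/N})$. At accuracy $\varepsilon$, these estimators keep about $\min(p^2,p/\varepsilon^2)$ numbers.

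For uncompressed samples, Frequent Directions needs only $O(p/\varepsilon)$ words, which is optimal up to the word length [3]. It does not keep this guarantee on back-projected samples, whose squared norms are inflated by a factor $p/m$. Huang, Lin, Zhang and Zhang [4] showed that $d$ machines holding uncompressed data can produce a covariance sketch with $\tilde O(\sqrt d\,p/\varepsilon)$ words. Taking $d=T/S$ suggests the term $\varphi_2$, and their work is its closest precedent.

Subspace trackers and streaming power methods, such as [6, 7], use little memory. Their analyses assume a fixed or slowly varying model. Price and Xun [8] allow an arbitrary order, but require uncompressed samples and a spectral gap.

We use several existing ideas. Recovery from products with random vectors is standard in matrix sketching [5]. Each stage of our filter is a least-mean-squares (LMS) recursion, and (7) below extends the LMS energy inequality [9] to a cascade. Our telescoping sum follows multilevel Monte Carlo [10]. The lower bounds cut the stream into segments, as in [11], and use the Fisher information method of Barnes, Han and Özgür [12]. To our knowledge, neither (1) nor the $\tilde O(p/\varepsilon)$ memory bound at the minimal number of measurements was known.

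## 3 The proposed covariance estimator

In the upper bounds we repeat each sample $m$ times, which leaves $C_n$ unchanged. The stream then consists of scalar measurements $y_t=r_t^Tx_t$ for $t=1,\dots,N$. Define
$$W_t=\frac{y_t^2}{2}\big(r_tr_t^T-\operatorname{diag}(r_tr_t^T)\big)+\frac{y_t^2}{\kappa+2}\big(\operatorname{diag}(r_tr_t^T)-I\big).$$
This is a one-measurement variant of the estimator in [1]. In coordinates, $\mathbb Ey^2r_jr_l=2x_jx_l$ for $j\ne l$ and $\mathbb Ey^2(r_j^2-1)=(\kappa+2)x_j^2$. Hence $\mathbb EW_t=A_t:=x_tx_t^T$. A product $W_tv$ takes $O(p)$ operations.

Write $V_t=W_t-A_t$. For a time interval $\mathcal I$, write $C(\mathcal I)=\sum_{t\in\mathcal I}A_t$. A *probe* is a uniformly random vector $g\in\{\pm1\}^p$.

### 3.1 Filtered covariance–vector products

A device with little memory could accumulate $\sum_tW_tg$. The noise in this sum is proportional to $\|g\|=\sqrt p$, although most of $g$ is irrelevant to the data. We therefore replace $g$ by a much shorter vector, learned during the same pass.

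Fix a step size $\mu$. At the start of $\mathcal I$, set $w^1=\dots=w^L=0$. Keep $w^0=g$ throughout, and update
$$w^j_{t+1}=w^j_t+\mu W_t(w^{j-1}_t-w^j_t),\qquad j=1,\dots,L. \tag{2}$$
The output is $\sum_{t\in\mathcal I}W_tw^L_t$. It is linear in $g$, so it equals $D(\mathcal I)g$ for a random matrix $D(\mathcal I)$. This matrix is never formed.

Each stage imitates the previous one along the data directions. The noise in the remaining directions shrinks geometrically from stage to stage.

### 3.2 Recovering a symmetric sum

Let $\mathcal B_0,\dots,\mathcal B_H$ be families of unknown $p\times p$ matrices whose total sum is nearly symmetric. For each matrix $B$, the center has the products $Bg$ for $k$ *pilot* probes and $k$ *main* probes, all independent. Put $M_h=k|\mathcal B_h|$, and associate with each probe the vector $z=Bg/k$. The *decoder* has three steps.

1. For each family, form $\widehat\Gamma_h=\sum_{\rm pilot}zz^T$ and $Y_h=\sum_{\rm main}zg^T$.
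2. For $0\le i\le\lceil\log_2p\rceil$, let $\Pi_i$ project onto the joint span of the leading $\min(2^i,p)$ eigenvectors of all the $\widehat\Gamma_h$. Put $\Pi_{-1}=0$, $\Delta_i=\Pi_i-\Pi_{i-1}$ and $Q_i=I-\Pi_{i-1}$.
3. Set $\widehat X_i=\sum_{h:\,M_h\ge2^i}Q_iY_h\Delta_i$. Return the symmetric part of $\sum_i\big(\widehat X_i+(Q_{i+1}\widehat X_i)^T\big)$.

Thus each block of the sum is read in the orientation with less noise, and symmetry supplies its transpose.

### 3.3 The complete scheme

The parameters are an accuracy $\varepsilon\in[\sqrt{p/N},1]$ and an integer $1\le k\le1/\varepsilon$. Set
$$\mu=\frac1{kN\varepsilon^2},\qquad \ell_h=2^h\Big\lceil\frac k\mu\Big\rceil,\qquad H=\Big\lceil\log_2\frac1{k\varepsilon}\Big\rceil .$$
At level $h=0,\dots,H$, divide the stream into consecutive intervals of length $\ell_h$, the last possibly shorter. Each interval above level zero is the union of at most two children.

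For each interval above level zero, the device draws $2k$ fresh probes and applies
$$B(\mathcal I)=D(\mathcal I)-\sum_{\mathcal I'\text{ child of }\mathcal I}D(\mathcal I')$$
to them. For each level-zero interval, it applies $D(\mathcal I)$ to $L+1$ fresh batches of $2k$ probes. When an interval ends, the device sends its probes and products and erases them.

The center first computes a rough estimate $P(\mathcal I)$ of $C(\mathcal I)$ for each level-zero interval. It starts from $P=0$ and performs $L$ rounds. Each round uses a new batch to decode the single matrix $D(\mathcal I)-P$ and adds the result to $P$. It then replaces $P$ by a nearest point, in spectral norm, of $\{P\succeq0:\operatorname{tr}P\le\ell_0\}$.

Next, the center sets $B(\mathcal I)=D(\mathcal I)-P(\mathcal I)$ at level zero, using the last batch. It decodes the families $\mathcal B_h=\{B(\mathcal I):\mathcal I\text{ at level }h\}$, adds $\sum P(\mathcal I)$, and divides by $N$. Finally, it clips the eigenvalues to $[0,1]$, which at most doubles the error.

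The *linear variant* takes $H=0$ and $D(\mathcal I)=\sum_{t\in\mathcal I}W_t$. It is needed only when $N\ge p^3$.

## 4 Theoretical results

**Theorem 1.** *Suppose $C\log N\le p\le N$, $m\le cp$, $p\le S\le cp^2$ and $T\ge p$. With $\varphi_1,\varphi_2,\varphi_3$ as in (1),*
$$\varphi_1+\varphi_2+\frac{\varphi_3}{m^2}\ \lesssim\ \mathcal E\ \lesssim\ \varphi_1+\varphi_2+\varphi_3 .$$
*The upper bound is attained in polynomial time.*

For bounded $m$ the two sides match, which gives the characterization in the abstract. Three consequences follow.

- **Streaming.** If $S=T$, then $\varphi_3\le\varphi_1^{2/3}\varphi_2^{1/3}$. The error is therefore $\sqrt{p/(mn)}+p/S$, up to logarithms, for every $m\le cp$.
- **No intermediate tradeoff at the minimal $N$.** Let $m$ be bounded, $\varepsilon\ge1/p$ and $N\approx p/\varepsilon^2$. Either the device has about $p/\varepsilon$ bits of memory, or it must send about as many bits as there are measurements.
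- **Small memory does not help.** For $S\le p$ the error is $\sqrt{p/\min(N,T)}$, up to logarithms. The lower bound is the case $S=p$, and the forwarding scheme of Section 4.4 attains it.

### 4.1 Standard inequalities

We use the following facts. The matrices have at most $D$ rows and columns, where $D\ge2$.

**(A)** [13, Theorem A.1, with symmetrization and dilation] For independent random matrices $Z_j$ and $q\ge\max(2,2\log D)$,
$$\Big(\mathbb E\big\|\textstyle\sum(Z_j-\mathbb EZ_j)\big\|^q\Big)^{1/q}\le C\sqrt q\,v+Cq\,\big(\mathbb E\max_j\|Z_j\|^q\big)^{1/q},$$
where $v^2=\max(\|\sum\mathbb EZ_jZ_j^T\|,\|\sum\mathbb EZ_j^TZ_j\|)$. If all $Z_j\succeq0$, then
$$\mathbb E\big\|\textstyle\sum Z_j\big\|\le2\big\|\sum\mathbb EZ_j\big\|+C\log D\cdot\mathbb E\max_j\|Z_j\| .$$

**(B)** [14] Martingale differences satisfy $[\sum Z_j]^2\le CL\sum[Z_j]^2$.

**(C)** [15] Suppose a matrix martingale starts at zero, has increments of norm at most $b$, and has both predictable quadratic variations of norm at most $v^2$. Its norm exceeds $u$ with probability at most $2D\exp(-u^2/(2v^2+2bu/3))$.

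By Hölder's inequality and subgaussianity, $(\mathbb E|u^TW_tv|^q)^{1/q}\le Cq^2\|u\|\|v\|$ for all $q\ge2$. Summing over entries with Minkowski's inequality gives
$$\|\mathbb EW_t^2\|\le Cp,\qquad [W_t]\lesssim p,\qquad [MV_tM']\lesssim\|M\|_F\,[M'], \tag{3}$$
whenever $M$ is deterministic and $M'$ is independent of $V_t$. By (A) and (B), an interval of length at most $\ell$ satisfies, with high probability,
$$\Big\|\sum_{t\in\mathcal I}V_t\Big\|\lesssim\sqrt{\ell p}+p,\qquad\Big\|\sum_{t\in\mathcal I}V_t\Big\|_F\lesssim p\sqrt\ell . \tag{4}$$

### 4.2 Analysis of the filter

**Lemma 1.** *Suppose $|\mathcal I|\le\ell$, $\mu\ell\ge1$ and $\theta:=\mu^2\ell p\le L^{-C}$ for a sufficiently large $C$. With high probability,*
$$\|D(\mathcal I)-C(\mathcal I)\|\lesssim\frac1\mu,\qquad\|D(\mathcal I)-C(\mathcal I)\|_F^2\lesssim\frac\ell\mu . \tag{5}$$
*On the same event, running (2) with $O(L)$ bits per stored number gives $D(\mathcal I)g$ to within $N^{-5}$ for every probe.*

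*Proof.* Number the times in $\mathcal I$ from zero, and note that $\mu\le\mu p\le\theta\le1/2$. Write $w_t^j=F_t^jg$, so that $F^0_t=I$. Let $E_t\in\mathbb R^{Lp\times p}$ stack the blocks $I-F_t^j$ for $j=1,\dots,L$. Let $J$ be the $L\times L$ difference matrix, $(Ja)_j=a_j-a_{j-1}$ with $a_0=0$. Then
$$E_{t+1}=(I-\mu J\otimes W_t)E_t,\qquad\|E_0\|=\sqrt L .$$
Let $U_{t,s}$ be the product of these update matrices over times $s,\dots,t-1$. Let $G_{t,s}$ be the deterministic product obtained by replacing each $W_u$ by $A_u$. We have
$$E_t=G_{t,0}E_0-\sum_{s<t}G_{t,s+1}Z_s,\qquad Z_s=\mu(J\otimes V_s)E_s . \tag{6}$$
The $Z_s$ are martingale differences, with blocks $\mu V_s(F_s^{j-1}-F_s^j)$.

*Step 1: the noiseless system.* Take $v\in\mathbb R^{Lp}$. Put $v_u=G_{u,s}v$ and $a_u=(I\otimes x_u^T)v_u\in\mathbb R^L$. Then $v_{u+1}=v_u-\mu(Ja_u)\otimes x_u$. The identity $2a^TJa=\|Ja\|^2+a_L^2$ gives
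$$\|v_{u+1}\|^2\le\|v_u\|^2-\frac\mu2\|Ja_u\|^2-\mu\,a_{u,L}^2 . \tag{7}$$
Hence $\|G_{t,s}\|\le1$. Moreover, the maps $v\mapsto(Ja_u)_u$ and $v\mapsto(a_{u,L})_u$ have squared norms at most $2/\mu$ and $1/\mu$, respectively.

The matrix $I-G_{t,s}$ is the first map followed by $(b_u)_u\mapsto\mu\sum_{s\le u<t}b_u\otimes x_u$. The latter has squared Frobenius norm at most $\mu^2L\ell$. Let $K_s$ be the second map followed by $(b_u)_u\mapsto\sum_{u\ge s}b_ux_u$. Thus $K_sv=\sum_{u\ge s}A_u(G_{u,s}v)^L$, where the superscript selects the last block. With $\eta=\min(\mu\ell,p)\ge1$, and using also $\|I-G_{t,s}\|\le2$, we obtain
$$\|I-G_{t,s}\|_F^2\le4L\eta,\qquad\|K_s\|_F^2\le\ell/\mu . \tag{8}$$

*Step 2: the last stage is small.* Let $\omega_j=\max_t[F_t^j]$ and $\omega=\max_{0\le j\le L}\omega_j$. These are finite, and $\omega_0=\sqrt p$. By (6), the stack of the $F_t^j$ equals
$$(I-G_{t,0})E_0+\sum_{s<t}Z_s-\sum_{s<t}(I-G_{t,s+1})Z_s .$$
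Apply (B), (3) and (8) to its $j$-th block. For some $1\le\Lambda\lesssim1$,
$$\omega_j\le\Lambda\Big(\sqrt\eta+\sqrt\theta\,(\omega_{j-1}+\omega_j)+\sqrt{\theta\eta/p}\;\omega\Big).$$
The hypothesis on $\theta$ ensures $\Lambda\sqrt\theta\le1/10$. Taking the maximum over $j$ first gives $\omega\le2\Lambda\sqrt p$. Substituting this back gives $\omega_j\le\omega_{j-1}/9+2\Lambda\sqrt\eta$. Since $9^{-L}\sqrt p\le1$, we conclude that $\omega_L\lesssim\sqrt\eta$.

*Step 3: the Frobenius bound.* By (6),
$$D(\mathcal I)-C(\mathcal I)=\sum_tV_tF_t^L-K_0E_0+\sum_sK_{s+1}Z_s .$$
By (B), (3) and (8), the three terms have $[\,\cdot\,]$-norms
$$\lesssim\sqrt{\ell p\eta},\qquad\lesssim\sqrt{\ell/\mu},\qquad\lesssim\sqrt\ell\cdot\sqrt{\ell/\mu}\cdot\mu\sqrt p .$$
The first and third expressions are at most $\sqrt{\theta\ell/\mu}$. This proves the second bound in (5).

*Step 4: the spectral bound.* By (3), there is $b\lesssim p$ with $\Pr(\|W_u\|_F>b)\le N^{-20}$ for all $u$. Let $V_u'$ be $W_u\mathbf 1\{\|W_u\|_F\le b\}$ minus its mean. With high probability no truncation occurs, and then $\|V_u-V_u'\|\le CpN^{-10}$ by Cauchy–Schwarz. As in (6),
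$$U_{t,s}=G_{t,s}-\mu\sum_{s\le u<t}G_{t,u+1}(J\otimes V_u)U_{u,s}.$$
For fixed $s,t$, replace $V_u$ by $V_u'$ and $U_{u,s}$ by $U_{u,s}\mathbf 1\{\|U_{u,s}\|\le2\}$ in the last term. The resulting martingale has increments $\lesssim\mu p\le\theta$ and quadratic variations at most $C\theta$. By (C) and a union bound, with high probability its norm is at most $1/2$ for all $s,t$. Induction on $t$ then gives $\|U_{t,s}\|\le2$ for all $s,t$. In particular, $\|F_t^j\|\le1+2\sqrt L$.

Summing (2) over $t$ and $j$ gives the exact identity
$$\sum_{t\in\mathcal I}W_t-D(\mathcal I)=\frac1\mu\sum_{j=1}^LF^j_{|\mathcal I|}.$$
Together with (4) and $\sqrt{\ell p}+p\le2/\mu$, this proves the first bound in (5).

Finally, all stored numbers have size $N^{O(1)}$. A rounding error in the state propagates through a matrix $U_{t,s}$ of norm at most 2. It enters the output through at most $N$ matrices of norm at most $b$. Precision $N^{-C}$ therefore suffices. ∎

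### 4.3 Analysis of the decoder

**Lemma 2.** *Let the matrices in Section 3.2 be deterministic, with $H\le L$ and $M_h\le N^2$. Suppose that $\sigma\ge1$ and*
$$|\mathcal B_h|\,\|B\|_F^2\le k\sigma^2\qquad\text{for all $h$ and all }B\in\mathcal B_h .$$
*Let $X$ be symmetric with $\|X-\sum_h\sum_{B\in\mathcal B_h}B\|\le\beta$. With high probability, the decoder estimates $X$ with spectral error $\lesssim\beta+\sigma$. This remains true if each product has an error of norm at most $N^{-4}$ that depends only on its own probe.*

*Proof.* Fix a family and drop the index $h$. Let $\Gamma=\mathbb E\widehat\Gamma$. By Khintchine's inequality, all moments of $\|z\|$ of order at most $2L$ are bounded, in norm, by $\rho=C\sqrt L\,\sigma/\sqrt M$.

We first record a truncation bound. Suppose each probe also determines a scalar $\xi$ with $[\xi]\le b$. Split according to whether $|\xi|\le eb$, and apply Hölder's inequality on the complement. Summing over the $M$ pilot probes, or over the $M$ main probes, gives
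$$\sum\mathbb E\,\xi^2zz^T\preceq e^2b^2\Gamma+Mb^2\rho^2e^{4-L}I\preceq e^2b^2(\Gamma+\rho^2I). \tag{9}$$

*The pilot probes.* Put $\tau=CL\rho^2$ and apply (A) to the matrices $(\Gamma+\tau I)^{-1/2}zz^T(\Gamma+\tau I)^{-1/2}$. By (9) with $\xi=\|z\|$, both $v^2$ and the moment of the largest summand are $O(\rho^2/\tau)$. For large $C$, the deviation of their sum is at most $1/2$ with high probability. Hence $\Gamma\preceq2\widehat\Gamma+\tau I$.

Also $\operatorname{tr}\widehat\Gamma\lesssim\sigma^2$ with high probability. By the definition of $Q_i$, we have $\|Q_i\widehat\Gamma Q_i\|\le2^{1-i}\operatorname{tr}\widehat\Gamma$. Therefore
$$\|Q_i\Gamma Q_i\|\lesssim\sigma^2(2^{-i}+M^{-1}). \tag{10}$$
Condition on pilot probes for which (10) holds in every family.

*Omitted terms.* If $M<2^i$, Cauchy–Schwarz and (10) give
$$\|Q_i\,\mathbb EY\|\le\sqrt{M\|Q_i\Gamma Q_i\|}\lesssim\sigma .$$

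*Included terms.* If $M\ge2^i$, apply (A) to the matrices $Q_izg^T\Delta_i$. The rank of $\Delta_i$ is at most $(H+1)2^i$, so $[\Delta_ig]^2\lesssim2^i$. By (9) and (10), the first variance term is $\lesssim2^i\sigma^2(2^{-i}+M^{-1})\lesssim\sigma^2$. The second is at most
$$\sup_{\|v\|=1}\sum\mathbb E\|z\|^2(g^T\Delta_iv)^2\le CM\rho^2\lesssim\sigma^2 .$$
The moment of the largest summand is $\lesssim\rho2^{i/2}\lesssim\sigma$. Hence $\|Q_i(Y-\mathbb EY)\Delta_i\|\lesssim\sigma$ with high probability.

Since $\mathbb EY_h=\sum_{B\in\mathcal B_h}B$, summing over the families gives $\|\widehat X_i-X_i\|\lesssim\beta+\sigma$, where $X_i=Q_iX\Delta_i$. The $\Delta_i$ are orthogonal projections that sum to $I$. By symmetry of $X$,
$$X=\sum_i\big(X_i+(Q_{i+1}X_i)^T\big),$$
and the claim follows.

The permitted errors change $\widehat\Gamma$ by $\lesssim\sigma^2/M$ and $Y$ by at most $1$. They leave the pilot subspaces independent of the main probes, so the same proof applies. ∎

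### 4.4 Proof of the upper bound

**Proposition 1.** *The scheme of Section 3.3 uses $\lesssim kp$ bits of memory, $\lesssim kp$ device operations per measurement, and $\lesssim p/(k\varepsilon^2)$ bits of communication. Its expected error is $\lesssim\varepsilon$ if $kN\ge L^Cp/\varepsilon^3$. The linear variant has the same guarantees if $k\le p$ and $kN\ge p^2/\varepsilon^2$.*

Taking $k=\lfloor1/\varepsilon\rfloor$ gives a one-pass summary of $\tilde O(p/\varepsilon)$ bits from $\tilde O(p/\varepsilon^2)$ measurements.

*Proof.* We have $1\le k/\mu\le\ell_0\le2k/\mu$ and $1/(\mu\varepsilon)\le\ell_H\le4/(\mu\varepsilon)\le4N$. Thus the number $n_h$ of level-$h$ intervals satisfies
$$n_h\ell_h\le5N,\qquad n_0\le5/(k\varepsilon)^2,\qquad n_H\le5N\mu\varepsilon .$$
At any time $O(kL)$ copies of (2) are running, and each interval produces $\lesssim kp$ bits. This gives the resource bounds. Any number that overflows is truncated, so the bounds hold on every input.

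Since $\mu^2\ell_Hp\le4p/(kN\varepsilon^3)$, Lemma 1 applies to every interval. Condition on measurements for which all its conclusions hold. The matrices $D(\mathcal I)$ are now deterministic, and the probes are still independent.

Consider one round at a level-zero interval. Suppose $\|P-C(\mathcal I)\|\le\delta$, where $\delta\ge1/\mu$. Both matrices are positive semidefinite with trace at most $\ell_0$, so $\|P-C(\mathcal I)\|_F^2\le2\ell_0\delta$. Lemma 2 applies to $X=C(\mathcal I)-P$, with $\beta\lesssim1/\mu$ and $\sigma^2\lesssim\ell_0\delta/k\lesssim\delta/\mu$.

The round therefore replaces $\delta$ by $\Lambda\sqrt{\delta/\mu}$, for a fixed $1\le\Lambda\lesssim1$. Starting from $\delta=\ell_0$, after $L$ rounds we have $\mu\delta\le\Lambda^2(2k)^{2^{-L}}\lesssim1$. It follows that $\|B(\mathcal I)\|_F^2\lesssim\ell_0/\mu$ at level zero.

At a level $h\ge1$, the true covariances cancel in $B(\mathcal I)$. Hence (5) gives $\|B(\mathcal I)\|_F^2\lesssim\ell_h/\mu$. The sum over all levels telescopes to
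$$\sum_{\text{level }H}D(\mathcal I)-\sum_{\text{level }0}P(\mathcal I).$$
Apply Lemma 2 with $X=NC_n-\sum P(\mathcal I)$. Its parameters satisfy
$$\beta\lesssim n_H/\mu\lesssim N\varepsilon,\qquad\sigma^2\lesssim\max_h\frac{n_h\ell_h}{\mu k}\lesssim N^2\varepsilon^2 .$$
This gives error $\lesssim\varepsilon$. The total failure probability is $O(1/N)$, and the error after clipping is always at most 1.

For the linear variant, $\mu p^2\le1$ and $\ell_0p\le2p^2/\mu$. Thus (4) implies (5) at level zero. Applied to the whole stream, (4) also gives $\beta\lesssim\sqrt{Np}\le N\varepsilon$. The rest of the proof is unchanged. ∎

We also need a *forwarding scheme*. Divide the measurements into $N'=\min(N,\lfloor T/(CL)\rfloor)$ nearly equal groups. Choose one index uniformly from each group using the shared string, and send the corresponding $y_t$ with $O(L)$ bits. The center averages these $W_t$, weighted by group size, and clips as before. By (A) and (3), the error is $\lesssim\sqrt{p/N'}+p/N'\lesssim\varphi_1+\sqrt{p/T}$.

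Let $\Lambda_1\lesssim1$ be the factor in the resource bounds of Proposition 1. Forwarding proves the upper bound if $\varphi_3=\sqrt{p/T}$ or $S<\Lambda_1p$. Otherwise, take a sufficiently large $\Lambda_2\lesssim1$ and set
$$\varepsilon=\Lambda_2(\varphi_1+\varphi_2+\varphi_3),\qquad k=\Big\lfloor\min\Big(\frac S{\Lambda_1p},\frac1\varepsilon\Big)\Big\rfloor .$$
We may assume $\varepsilon\le1$, since otherwise $\widehat C=0$ suffices. The memory is at most $S$. As $1/k\le2\max(\Lambda_1p/S,\varepsilon)$, the communication is at most
$$2\Lambda_1\max\Big(\frac{\Lambda_1p^2}{S\varepsilon^2},\frac p\varepsilon\Big)\le T .$$

If $\varphi_3=(p^2/NS)^{1/3}$, then
$$\frac p{kN\varepsilon^3}\le2\max\Big(\frac{\Lambda_1p^2}{SN\varepsilon^3},\frac p{N\varepsilon^2}\Big)\le L^{-C},$$
and Proposition 1 applies. If instead $\varphi_3=(p^3/NS)^{1/2}$, then $NS\ge p^5$, so $N\ge p^3$. In this case
$$\frac{p^2}{kN\varepsilon^2}\le2\max\Big(\frac{\Lambda_1p^3}{SN\varepsilon^2},\frac{p^2}{N\varepsilon}\Big)\le1,$$
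and the linear variant applies. This proves the upper bound of Theorem 1. ∎

### 4.5 Proof of the lower bound

We return to the original $n$ samples. Fix a scheme with worst-case expected error $\mathcal R$, and put $p'=\lfloor p/3\rfloor$. Unused coordinates in the constructions below are zero.

Divide the stream into $d=\lceil T/S\rceil$ consecutive segments, some possibly empty. Let $\Omega_b$ consist of the bits sent during segment $b$ and, if $b<d$, the state at its end. Give the center $\Omega=(\Omega_1,\dots,\Omega_d)$.

**Lemma 3.** *Fix all $R_i$ and the random string, and suppose the data in different segments are independent. Then:*

1. *$\Omega$ takes at most $2^{4T}$ values.*
2. *The segments are independent given $\Omega$.*
3. *If $f_b$ is a centered, square-integrable function of segment $b$, then the variables $\mathbb E(f_b\mid\Omega)$ are orthogonal.*

*Proof.* There are at most $2^{T+d}$ choices of message lengths, $2^T$ choices of contents, and $2^{(d-1)S}$ choices of states. Both $d$ and $(d-1)S$ are at most $T$, which proves the first claim.

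Each $\Omega_b$ is a function of $\Omega_{<b}$ and segment $b$. Thus fixing $\Omega$ imposes a separate condition on each segment, which proves the second claim. It also shows that $\mathbb E(f_b\mid\Omega)=\mathbb E(f_b\mid\Omega_{\le b})$. This variable has mean zero given $\Omega_{<b}$, which proves the third. ∎

We use the van Trees inequality [16] in the following form. Let $\vartheta\in[-\delta,\delta]^D$ have independent coordinates with density $\delta^{-1}\cos^2(\pi u/2\delta)$. Let $\mathcal J$ be the trace of the Fisher information, averaged over $\vartheta$. Every estimator has mean squared error at least $D^2/(\mathcal J+\pi^2D/\delta^2)$. The cube has diameter $2\delta\sqrt D$, so an estimator with values in it satisfies
$$\mathcal J\le D/\delta^2\quad\Longrightarrow\quad\mathbb E\|\widehat\vartheta-\vartheta\|\ge\delta\sqrt D/22 . \tag{11}$$

In the two Gaussian constructions, we scale the data by $\lambda=(CL)^{-1/2}$. All samples then lie in the unit ball except with probability $N^{-10}$. This exception contributes at most $2\delta\sqrt D\,N^{-10}$ to the error in (11), which we absorb by replacing 22 with 23.

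**The first term.** Take $D=p'$ and $\delta=N^{-1/2}$. Let $x_i=\lambda(1,\vartheta+b_i)$, with independent $b_i\sim\mathcal N(0,I/p')$. Given $R_i$, the information in one sample is $p'$ times a projection of rank at most $m$. Hence $\mathcal J\le Np'=D/\delta^2$.

The first column of $C_n$ contains $\lambda^2(\vartheta+\bar b)$, and $\mathbb E\|\bar b\|\le n^{-1/2}$. By (11),
$$\frac1{23}\sqrt{p'/N}\le\mathcal R/\lambda^2+\sqrt{m/N}.$$
Since $m\le cp$, we obtain $\mathcal R\gtrsim\varphi_1$.

**The second term.** Here the device may see the samples themselves. Put $S_0=\min(S,T)$ and $k=\lceil32S_0/p'\rceil\le p'$. Note that $T\le dS_0\le2T$.

If $n<kd$, then $n\le CT/p$. In that case $\varphi_1\ge n^{-1/2}\ge c\sqrt{p/T}\ge c\varphi_2$, and the first term suffices. Assume therefore that $h=\lfloor n/(kd)\rfloor\ge1$.

Draw independent uniform vectors $z_{b,a}\in\{\pm1\}^{p'}$ for $b\le d$ and $a\le k$. Segment $b$ contains $h$ copies of each vector $(e_a,z_{b,a}/\sqrt{p'})/\sqrt2$, where $e_a$ is a coordinate vector of $\mathbb R^k$. Leftover samples are zero. Entry $(a,j)$ of the off-diagonal block of $C_n$ is
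$$\frac h{2n\sqrt{p'}}\sum_bz_{b,a,j},\qquad\text{where }\ \frac hn\ge\frac1{2kd}.$$

The signs are independent, so their mutual informations with $\Omega$ sum to at most $4T$. Pinsker's inequality gives
$$\sum_{b,a,j}\mathbb E\big(\mathbb E(z_{b,a,j}\mid\Omega)\big)^2\le8T\le dkp'/4 .$$
By Lemma 3, the conditional variance $v_{a,j}$ of $\sum_bz_{b,a,j}$ is the sum of the individual conditional variances. It is at most $d$, and its average over $(a,j,\Omega)$ is at least $3d/4$. Thus $v_{a,j}\ge d/2$ with probability at least $1/2$ for a uniformly random entry.

On this event, the conditional fourth central moment is at most $3v_{a,j}^2+4v_{a,j}\le11v_{a,j}^2$. By Hölder's inequality, the conditional mean absolute deviation is at least $\sqrt{v_{a,j}/11}$. Any estimate of the sum incurs at least half of this error.

The spectral norm of a $k\times p'$ matrix is at least $\sqrt{p'}$ times its mean absolute entry. Consequently,
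$$\mathcal R\ge\frac c{k\sqrt d}\ge c\varphi_2 .$$

**The third term.** We may assume $\varphi_3\ge\varphi_1$. Set
$$k=\lfloor\min(1/\varphi_3,p')\rfloor,\qquad\varepsilon=\frac{\varphi_3}{\Lambda m^2},\qquad\delta=\frac{\varepsilon k}{\sqrt{p'}},$$
where $1\le\Lambda\lesssim1$ will be chosen below. Draw $\Theta\in\mathbb R^{p'\times k}$ from the prior above, with $D=p'k$. Then $\|\Theta\|_F^2\le\varepsilon^2k^3\le k$. Also $\mathbb E\|\Theta\|^2\le C$ by [17, Theorem 4.4.5]. Given $\Theta$, draw independent samples
$$x_i=\lambda(a_i,\Theta a_i,b_i),\qquad a_i\sim\mathcal N(0,I_k/k),\quad b_i\sim\mathcal N(0,I_{p'}/p').$$
Use segments of length at most $\lceil n/d\rceil$.

Split the rows of $R_i$ into the corresponding blocks $R_{i1},R_{i2},R_{i3}$. Condition on $R_{i3}^TR_{i3}/p'\succeq I/2$ for all $i$. Since $m\le cp$ and $p\ge C\log N$, this event has probability at least $1/2$ [17, Theorem 4.6.1]. It does not affect the other blocks.

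Given $R_i$ and $\Theta$, the vector $y_i=R_i^Tx_i/\lambda$ is centered Gaussian with covariance
$$\Sigma_i=H_i^TH_i/k+R_{i3}^TR_{i3}/p'\succeq I/2,\qquad H_i=R_{i1}+\Theta^TR_{i2}.$$
These laws are smooth in $\Theta$ and mutually absolutely continuous. The score of sample $i$ is
$$s_i=\frac1kR_{i2}\,\Xi_iH_i^T,\qquad\Xi_i=\Sigma_i^{-1}y_iy_i^T\Sigma_i^{-1}-\Sigma_i^{-1}.$$
Given all the projections and $\Theta$, the entries of $\Xi_i$ are centered and uniformly subexponential. The score of $\Omega$ is $\mathbb E(\sum_is_i\mid\Omega)$. Here and below, conditioning on $\Omega$ includes conditioning on the projections, the random string and $\Theta$.

Let $\rho_{il}$ and $h_{il}$ be the columns of $R_{i2}$ and $H_i$. Decompose
$$ks_i=(\operatorname{tr}\Xi_i)\,\Theta+\sum_{l,l'\le m}(\Xi_i)_{ll'}\,U_i^{ll'},\qquad U_i^{ll'}=\rho_{il}h_{il'}^T-\mathbf 1_{l=l'}\Theta .$$
Summed over $i$, the first part has second moment at most $Cm^2nk\le Cm^2nS$.

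For the second part, fix $(l,l')$ and abbreviate $\xi_i=(\Xi_i)_{ll'}$, $U_i=U_i^{ll'}$ and $\bar\xi_i=\mathbb E(\xi_i\mid\Omega)$. Truncating $\xi_i$ at $CL$ changes it by at most $1/N$ in mean square. Apply Pinsker's inequality to the truncated variables, and use the independence of the samples with Lemma 3. This gives
$$\sum_i\mathbb E\big(\bar\xi_i^{\,2}\mid R_1,\dots,R_n,\Theta\big)\le CL^2T+2\lesssim T . \tag{12}$$

Regard the $U_i$ as vectors, and let $\gamma$ be the maximum over segments of $\|\sum_{i\in\text{segment}}U_iU_i^T\|$. Given $\Theta$, each $U_i$ is centered. For a fixed matrix $M$, the variable $\langle M,U_i\rangle$ is a centered quadratic form in independent projection entries. Hence
$$\mathbb E\langle M,U_i\rangle^2\le C\big(\|M\|_F^2+\|M\Theta^T\|_F^2\big)\le C(1+\|\Theta\|^2)\|M\|_F^2 .$$
Moreover, $\mathbb E\max_i\|U_i\|_F^2\lesssim pk$, since $\|\Theta\|_F^2\le k$. Apply the second part of (A) to the block-diagonal matrix with one block per nonempty segment, and average over $\Theta$. We get
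$$\mathbb E\gamma\lesssim n/d+pk .$$
The orthogonality in Lemma 3 and (12) now yield
$$\mathbb E\Big\|\sum_i\bar\xi_iU_i\Big\|_F^2=\sum_b\mathbb E\Big\|\sum_{i\in\text{segment }b}\bar\xi_iU_i\Big\|_F^2\le\mathbb E\Big(\gamma\sum_i\bar\xi_i^{\,2}\Big)\lesssim nS+Tpk .$$

By the definition of $\varphi_3$, both $nS$ and $Tpk$ are at most $Cp^2k/\varphi_3^2$. The triangle inequality over the $m^2$ pairs therefore gives
$$\mathcal J\lesssim\frac{m^4(nS+Tpk)}{k^2}\lesssim\frac{m^4p^2}{k\varphi_3^2}.$$
For a suitable $\Lambda\lesssim1$, this is at most $p'^2/(\varepsilon^2k)=D/\delta^2$. Thus (11) applies, with $\delta\sqrt D=\varepsilon k^{3/2}$.

The relevant off-diagonal block of $C_n$ is $\lambda^2n^{-1}\sum_i\Theta a_ia_i^T$, which has mean $\lambda^2\Theta/k$. Multiply the corresponding block of $\widehat C$ by $k/\lambda^2$, and project it onto the cube to obtain $\widehat\Theta$. Since $\mathbb E\|\Theta a_i\|^2\|a_i\|^2\le3\varepsilon^2k^2$, we have
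$$\frac{\varepsilon k^{3/2}}{23}\le\frac{2k^{3/2}\mathcal R}{\lambda^2}+\varepsilon k^{3/2}\sqrt{\frac{3k}n}.$$
The factor 2 accounts for the conditioning on the $R_{i3}$.

Finally, $k\le1/\varphi_1\le\sqrt{cn}$, so the last term can be absorbed into the left side. Hence $\mathcal R\gtrsim\varepsilon\gtrsim\varphi_3/m^2$. This completes the proof of Theorem 1. ∎

## 5 Conclusions

We have determined how measurements, memory and communication jointly limit the estimation of the sample covariance matrix of an arbitrary stream. At the minimal number of measurements, compression costs no memory beyond what uncompressed data require, up to logarithms. With less memory, the device must either forward about $p/\varepsilon^2$ bits, or increase both its measurements and its communication in proportion to the shortfall.

Two dependences remain open. When $m$ grows with $p$ and $S<T$, our bounds on the third term differ by a factor $m^2$. In addition, the constants depend on the entry distribution, so the theorem is not sharp for projections whose sparsity parameter grows with $p$.
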